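# How Long Does It Take to Grok a Matrix? The Limiting Curve and the Reach of Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with step size $\alpha$ and a small nuclear norm penalty $\beta$ groks matrix completion: it fits the observed entries quickly, and the others after about $T/(\alpha\beta)$ steps. We determine how $T$ depends on the data. For $N$ random entries of an $n\times n$ matrix, with $n\log^4n\ll N\ll n^2$, the whole error curve has a deterministic limit on the time scale $\sqrt{n/N}$. The limit is the gradient flow of an explicit norm that depends only on the magnitudes of the entries. For a unit-norm target with equal row and column norms, uniform sampling gives a straight line that reaches zero at $2\sqrt{n/N}$. Spending a fraction $\tau<1$ of the budget on the entries of highest leverage lengthens the delay by the factor $(1-\tau)^{-1/2}$. Finally, we find the extremes of data selection for a flat rank-one target. Selection can halve the delay of uniform sampling and can do no better. Among selections that recover the target, the longest delay has order $n^4$.

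## 1. Introduction

A model trained by gradient descent can fit its training set long before it predicts anything else. Power et al. (2022) named this *grokking*, and early explanations relied on weight decay (Liu et al., 2023; Lyu et al., 2024).

Notsawo, Dumas and Rabusseau (2025) showed that other regularizers induce it too, with a delay of order $1/(\alpha\beta)$. For matrix completion with the nuclear norm, they report two further findings from experiments. The first is that the delay is proportional to $\|\hat A-A^*\|_{2\to2}/(\alpha\beta)$, where $\hat A$ is the memorizing solution and $A^*$ the target. The second is that data selection alone changes the delay: observing the entries of highest leverage shortens it.

Their theory does not cover these findings. Their bound on the recovery error (Theorem 3.5) assumes a rank null space property. This fails as soon as one entry is missing, because the kernel then contains a rank-one matrix. We therefore ask: *with the target and all hyperparameters fixed, how does the set of observed entries determine the grokking delay, and how far can it move it?*

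Our contributions are the following.

1. We find the limit of the whole trajectory under random sampling, uniform or not (Theorem 2.2). For balanced targets and uniform sampling, relative error $\varepsilon$ is reached after $(2+o(1))(1-\varepsilon)\sqrt{n/N}/(\alpha\beta)$ steps, whatever the singular values (Corollary 2.3).
2. We show that in large dimension the leverage rule slows grokking, by an exact factor (Theorem 3.1).
3. We solve the dynamics for a flat rank-one target and symmetric selections. The delay is the relaxation time of the sampling graph, minus one (Theorem 3.2).
4. For this target we find the shortest and the longest delay over all selections (Theorem 3.3).

Section 2 treats random sampling, Section 3 treats selected data, and Section 4 concludes. The appendices contain related work, notation and the proofs. Throughout, "whp" means with probability tending to one as $n\to\infty$.

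## 2. Learning Dynamics: From the Nuclear Norm to an Entrywise Norm

Let $A^*\in\mathbb R^{n\times n}$ with $\|A^*\|_F=1$. Let $\Omega$ be the set of observed positions, and let $P_\Omega$ set the other entries to zero. For $\alpha\in(0,1]$ and $A^{(0)}=0$, subgradient descent on $\frac12\|P_\Omega(A-A^*)\|_F^2+\beta\|A\|_*$ reads

$$A^{(\ell+1)}=A^{(\ell)}-\alpha P_\Omega(A^{(\ell)}-A^*)-\alpha\beta\,\xi_\ell,\qquad \xi_\ell\in\partial\|A^{(\ell)}\|_* .$$

An *interpolant* is a matrix that agrees with $A^*$ on $\Omega$. Let $A(t)$ be the gradient flow of the nuclear norm on the interpolants:

$$\dot A(t)\in-P_{\Omega^c}\,\partial\|A(t)\|_*,\qquad A(0)=\hat A:=P_\Omega A^*. \tag{1}$$

A routine estimate links the two.

**Proposition 2.1.** *For every $\ell\ge0$,*

$$\|P_\Omega(A^{(\ell)}-A^*)\|_F\le(1-\alpha)^\ell+\beta\sqrt n,\qquad \|P_{\Omega^c}(A^{(\ell)}-A(\alpha\beta\ell))\|_F^2\le8\beta n(1+\alpha\beta\ell).$$

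*Proof.* See Section C.1. ∎

We define the *delay*

$$T_\varepsilon:=\inf\{t:\|A(t)-A^*\|_F\le\varepsilon\}.$$

Call $\Omega$ *recovering* if $A^*$ is the unique interpolant of least nuclear norm. In that case the error of (1) decreases strictly until it vanishes, and tends to zero. So for $\varepsilon>0$, descent needs $(T_\varepsilon+o(1))/(\alpha\beta)$ steps to reach error $\varepsilon$ as $\beta\to0$.

### 2.1. Motivating Example

Take $A^*=\mathbf 1\mathbf 1^\top/n$, a budget $N\sim n^{3/2}$, and a fixed $\varepsilon\in(0,1/5]$. The four selections below are recovering (whp for the random one). All four have $\|\hat A-A^*\|_{2\to2}=1+o(1)$, yet our theorems give very different delays.

| Observed entries | Delay $T_\varepsilon$ |
|---|---|
| Incidences of a projective plane | $\sim(1-\varepsilon)\,n^{-1/4}$ |
| Uniformly random | $\sim2(1-\varepsilon)\,n^{-1/4}$ |
| A ring of blocks | $\Theta(n)$ |
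| A comb, with the remaining entries in one corner | $\Theta(n^4)$ |

### 2.2. Theoretical Insights

Give the rows iid features $x_i$ and, independently, the columns iid features $y_j$. A *kernel* is a square-integrable function $g(x,y)$, with norm $\|g\|^2=\mathbb E\,g(x,y)^2$. It defines the matrix $[g]_{ij}=g(x_i,y_j)/n$.

Fix a kernel $\rho$ of mean one, bounded above and bounded away from zero. Given the features, a *$\rho$-sample of degree $d$* contains each position $(i,j)$ independently with probability $d\rho(x_i,y_j)/n$. It has about $dn$ entries. We make two assumptions.

- **(A1)** $\log^4n\ll d\ll n$, and whp $\mathcal S^-\subset\Omega\subset\mathcal S^+\cup\Lambda$. Here $\mathcal S^\pm$ are $\rho$-samples of degree $(1+o(1))d$, and $\Lambda$ is a union of $o(n)$ rows and columns, chosen in any way.
- **(A2)** For some kernel $k$, both $\|A^*-[k]\|_F$ and $\|A^*\|_*/\sqrt d$ tend to zero in probability.

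A uniformly random set of $N$ entries, with $n\log^4n\ll N\ll n^2$, satisfies (A1) with $\rho=1$ and $d=N/n$ (Section C.4).

Assumption (A2) covers the *random orthogonal model* used by Notsawo et al.: $A^*=U\Sigma V^\top$, with $\Sigma$ a fixed $r\times r$ diagonal matrix and $U,V$ independent uniformly random orthonormal frames. Indeed, take $U,V$ to be the polar factors of the matrices with rows $x_i,y_j\sim N(0,I_r)$. The law of large numbers gives (A2) with $k(x,y)=x^\top\Sigma y$.

The limit is governed by

$$\mathcal N(g):=\sup_{\omega}\,\langle q_\omega,g\rangle,\qquad q_\omega(x,y):=\frac{\omega(x,y)}{\sqrt{\big(1+\mathbb E_{y'}\,\omega(x,y')^2\big)\big(1+\mathbb E_{x'}\,\omega(x',y)^2\big)}}, \tag{2}$$

where $\omega$ ranges over all kernels. This is a norm, and $\mathcal N(g)=\mathcal N(|g|)$. Set $\mathcal N_\rho(h):=\mathcal N(\sqrt\rho\,h)$.

**Theorem 2.2.** *Assume (A1) and (A2). Let $h_s$ solve $\dot h_s\in-\partial\mathcal N_\rho(h_s)$ with $h_0=k$. For all $s,S\ge0$, in probability,*

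$$\big\|A^*-A(s/\sqrt d)-[h_s]\big\|_F\to0,\qquad \sup_{s\le S}\Big|\,\|A^*-A(s/\sqrt d)\|_F-\|h_s\|\,\Big|\to0 .$$

*For each $\varepsilon\in(0,1)$ there is a unique $s_\varepsilon$ with $\|h_{s_\varepsilon}\|=\varepsilon$, and $\sqrt d\,T_\varepsilon\to s_\varepsilon$ in probability.*

*Proof Sketch.* The error $A^*-A(t)$ vanishes on $\Omega$. We show that the least nuclear norm of a matrix that vanishes on $\Omega$ and is close to $[h]$ is $(\mathcal N_\rho(h)+o(1))\sqrt d$. The lower bound tests against centered random matrices with variances $q_\omega^2/n$, whose operator norm is at most $1+o(1)$. The upper bound uses duality and soft-thresholds a matrix of the same kind. The two bounds force the flows to converge. Section C.2 has the full proof. ∎

By Proposition 2.1, descent itself follows this curve whenever $\alpha$ is fixed and $\beta=o(1/n)$.

Call $k$ *balanced* if $\mathbb E_y\,k(x,y)^2=\mathbb E_x\,k(x,y)^2=1$ almost everywhere.

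**Corollary 2.3.** *The curve $\|h_s\|$ depends on the target only through $|k|$. For $\rho=1$ the following hold.*

1. *$\|h_s\|\ge1-s/2$. If $k$ is balanced, then $h_s=(1-s/2)_+\,k$, and so*
$$T_\varepsilon=(2+o(1))(1-\varepsilon)/\sqrt d .$$
2. *$\|h_s\|^2\ge\mathbb E_x\big(\sqrt{\mathbb E_y\,k^2}-s\big)_+^2$. Thus rows of large norm delay the end of the curve.*
3. *In the random orthogonal model with $r$ equal singular values, $\big|\|h_s\|-(1-s/2)_+\big|\le\sqrt{2/r}$.*

*Proof.* See Section C.3. ∎

For example, let the features be uniform on $\{1,\dots,r\}$ and let $k$ be a Hadamard matrix of order $r$. This target groks along the same curve as the constant target, although its operator norm is $\sqrt r$ times smaller.

## 3. Beyond Random Sampling

### 3.1. Selection by Leverage Scores

The leverage scores of $A^*=U\Sigma V^\top$ are $\mu_i=\frac nr\|U_{i,:}\|^2$ and $\nu_j=\frac nr\|V_{j,:}\|^2$. Notsawo et al. observe the $\lfloor\tau N\rfloor$ entries with the largest $\mu_i+\nu_j$, and draw the rest of the budget uniformly from the remaining entries.

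**Theorem 3.1.** *Apply this rule in the random orthogonal model, with $\tau$ fixed and $n\log^4n\ll N\ll n^2$. Let $s_\varepsilon$ be as in Theorem 2.2 for $k=x^\top\Sigma y$ and $\rho=1$. Then, in probability:*

1. *If $\tau<1$, then $\sqrt{N/n}\;T_\varepsilon\to s_\varepsilon/\sqrt{1-\tau}$ for every $\varepsilon\in(0,1)$.*
2. *If $\tau=1$, then $\sup_{t\ge0}\|A(t)\|_F\to0$. The error stays at $1+o(1)$ forever.*

*Proof.* See Section C.4. ∎

The selected entries lie in $o(n)$ rows and columns, so to leading order they are wasted. The gain reported for $n=10$ is reversed in this regime.

### 3.2. Symmetric Selections

For the rest of this section, $A^*=\mathbf 1\mathbf 1^\top/n$. Flipping the signs of rows and columns extends the results to every rank-one target with entries $\pm1/n$.

View $\Omega$ as a bipartite graph on the rows and columns, with $0/1$ matrix $B$. Call it *symmetric* if it is $d$-regular and $(BB^\top)^mB$ is constant on $\Omega$ for every $m\ge0$. A regular $\Omega$ has this property if the row and column permutations that preserve it act transitively on it.

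**Theorem 3.2.** *Let $\Omega$ be connected and symmetric. Let $B/d=\sum_l\lambda_lu_lv_l^\top$ be a singular value decomposition, with $1=\lambda_1>\lambda_2\ge\cdots$. Then*

$$A(t)=\sum_l\big(b(t)\lambda_l-t\big)_+u_lv_l^\top,\qquad\text{where }b(t)\text{ solves }\ \sum_l\lambda_l(b\lambda_l-t)_+=1 .$$

*In particular, for $\varepsilon\in(0,1)$,*

$$\frac{\lambda_2-2\varepsilon}{1-\lambda_2}\le T_\varepsilon\le T_0=\frac{\lambda_2}{1-\lambda_2}.$$

*Proof.* See Section C.5. ∎

The ring of Section 2.1 splits the rows and the columns into $m\ge3$ equal groups, and observes the blocks $(a,a)$ and $(a,a+1)$ modulo $m$. It has $N=2n^2/m$ and $\lambda_2=\cos(\pi/m)$. Hence $T_0\sim8n^4/(\pi^2N^2)$ as $m\to\infty$.

### 3.3. The Fastest and the Slowest Selections

**Theorem 3.3.** *Let $A^*=\mathbf 1\mathbf 1^\top/n$ and $\varepsilon\in(0,1)$.*

1. *Every set of $N$ entries has*
$$T_\varepsilon\ge\frac{1-\varepsilon-N/n^2}{1+\sqrt{N/n}}.$$
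*Projective planes attain this bound up to a factor $1+o(1)$.*
2. *Every recovering set has $T_\varepsilon\le64\,n^4\log(1/\varepsilon)$.*
3. *There is an absolute constant $c>0$ such that, for all large $n$ and every $N$ with $2n-1\le N\le n^2/4$, some recovering set of $N$ entries has $T_{1/5}\ge cn^4$.*

*Proof.* See Section C.6. ∎

With Corollary 2.3, part 1 shows that selection gains at most a factor of two over uniform sampling when $n\log^4n\ll N\ll n^2$. Parts 2 and 3 show that, at any fixed accuracy $\varepsilon\le1/5$, the worst delay is $\Theta(n^4)$ for every budget up to a quarter of the matrix.

## 4. Discussion and Conclusion

The distance from the memorizing solution to the target does not determine the grokking delay. Under random sampling the delay scales as $\sqrt{n/N}$, and the curve is set by the magnitudes of the entries. Under selection, one target can be grokked at times from $\sqrt{n/N}$ to $n^4$.

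The results are for noiseless data. Theorem 2.2 concerns a fixed accuracy and does not give the time of exact recovery. The regimes $N=O(n\log^4n)$ and $N=\Theta(n^2)$ remain open, as does the worst selection at higher rank.

## A. Related Works

**Grokking time.** The closest work is Notsawo et al. (2025), whose algorithm, model and selection rule we study. Levi et al. and Xu et al. quantify grokking in linear and ridge regression, where the dynamics are linear. Boursier et al. derive a slow flow on the set of interpolants for weight decay. Proposition 2.1 is an elementary analogue, and we claim no novelty for it. Kur et al. study grokking through the statistics of minimum-norm interpolation. Oymak et al. prove time–data tradeoffs for projected gradient descent with random designs such as Gaussian ones.

**Matrix completion.** The work that began with Candès and Recht asks whether the minimizer equals the target. The order-optimal sample bound $O(\mu nr\log n)$, for coherence $\mu$, is due to Hariri and to Yan et al. Chen et al. sample at random with probabilities proportional to leverage, which differs from taking the top entries. Bhojanapalli and Jain relate recovery to a spectral gap, and Chatterjee and Capponi and Stojnic treat other deterministic patterns. These results concern the minimizer, while ours concern the path to it.

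**Tools.** The proof of Theorem 2.2 follows the pattern of Mosco convergence (Attouch). Its test matrices are sparsification errors in the sense of Achlioptas and McSherry. Formula (2) reparametrizes Lehner's formula, and equation (8) is the quadratic vector equation of random matrix theory (Ajanki et al.). Linear decay of eigenvectors under one-homogeneous flows is classical (see Bungert et al.). The path in Theorem 3.2 consists of minimizers of the strongly convex problem of Cai et al.

## B. Notations

We write $g_{ij}=g(x_i,y_j)$, and $\langle\cdot,\cdot\rangle$ for the Frobenius and $L^2$ inner products. A *step kernel* is constant on the cells of a product of two finite partitions into sets of positive measure. Step kernels are dense in $L^2$.

The gradient flow of a continuous convex function on a Hilbert space exists, is unique, and is nonexpansive in its initial point (Brezis). If the function is even, the flow converges in norm to a minimizer (Bruck).

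For the flow (1) and any interpolant $A'$, the subgradient inequality gives, for almost every $t$,

$$\tfrac12\tfrac{d}{dt}\|A(t)-A'\|_F^2=\langle\dot A(t),A(t)-A'\rangle\le\|A'\|_*-\|A(t)\|_* . \tag{3}$$

Let $g,g'$ be kernels, $\mathcal S$ a $\rho$-sample of degree $d$, and $\Lambda$ as in (A1). Then, in probability,

$$\langle[g],[g']\rangle\to\langle g,g'\rangle,\qquad \frac1{nd}\sum_{(i,j)\in\mathcal S}\frac{g_{ij}g'_{ij}}{\rho_{ij}}\to\langle g,g'\rangle,\qquad\|P_\Lambda[g]\|_F\to0. \tag{4}$$

For bounded kernels, the first two limits follow from Chebyshev's inequality and the third from $|\Lambda|=o(n^2)$. Truncation and Markov's inequality give the general case.

## C. Proofs

### C.1. Proof of Proposition 2.1

Every subgradient of the nuclear norm has Frobenius norm at most $\sqrt n$. So $e_\ell=\|P_\Omega(A^{(\ell)}-A^*)\|_F$ satisfies $e_{\ell+1}\le(1-\alpha)e_\ell+\alpha\beta\sqrt n$, which gives the first bound.

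Let $\bar A(t)$ be piecewise linear with $\bar A(\alpha\beta\ell)=\hat A+P_{\Omega^c}A^{(\ell)}$. During step $\ell$ we have $\|\bar A-A^{(\ell)}\|_F\le(1-\alpha)^\ell+2\beta\sqrt n$. Let $\xi$ be the subgradient used by (1). The matrix $\bar A-A$ vanishes on $\Omega$, and $\langle\xi_\ell-\xi,A^{(\ell)}-A\rangle\ge0$ by convexity. Hence

$$\tfrac d{dt}\|\bar A-A\|_F^2=-2\langle\xi_\ell-\xi,\bar A-A\rangle\le4\sqrt n\,\big((1-\alpha)^\ell+2\beta\sqrt n\big).$$

Integrating gives $\|\bar A(t)-A(t)\|_F^2\le4\beta\sqrt n+8\beta nt$. ∎

### C.2. Proof of Theorem 2.2

**The limit flow.** Put $\pi_x=\mathbb E_y\,\omega^2$ and $\pi_y=\mathbb E_x\,\omega^2$. By the AM–GM inequality,

$$\|q_\omega\|^2\le\tfrac12\,\mathbb E\frac{\pi_x}{(1+\pi_x)^2}+\tfrac12\,\mathbb E\frac{\pi_y}{(1+\pi_y)^2}\le\tfrac14 . \tag{5}$$

Taking $\omega=\pm1$ with the sign of $g$ gives $\mathcal N(g)\ge\frac12\mathbb E|g|$. So $\mathcal N$ is a norm, and $\mathcal N(g)\le\frac12\|g\|$.

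Let $K$ be the closed convex hull of the $q_\omega$. Since $\mathcal N_\rho$ is the support function of $\sqrt\rho K$,

$$-\dot h_s\in\sqrt\rho\,K,\qquad\langle-\dot h_s,h_s\rangle=\mathcal N_\rho(h_s). \tag{6}$$

Thus $h_s$ is Lipschitz in $s$, and $\|h_s\|$ decreases strictly while it is positive. It tends to zero by Bruck's theorem. As $\|k\|=1$ by (A2) and (4), $s_\varepsilon$ is well defined.

**Comparison of the flows.** Fix $S$ and $\delta\in(0,1)$. Below, $C$ depends only on $S$ and $\rho$, and all estimates hold whp. Set $s_l=l\delta$ and $v_l=(h_{s_l}-h_{s_{l+1}})/\delta$. Averaging (6) gives

$$v_l\in\sqrt\rho K,\qquad \langle v_l,h_{s_l}\rangle\ge\mathcal N_\rho(h_{s_l})-C\delta .$$

Lemma C.2 below provides matrices $F_{s_l}$ that vanish on $\Omega$, with

$$\|F_{s_l}-[h_{s_l}]\|_F\le\delta^2,\qquad\|F_{s_l}\|_*/\sqrt d\le\mathcal N_\rho(h_{s_l})+\delta^2 .$$

Interpolate them linearly. For $s\in(s_l,s_{l+1})$ we have $\|\dot F_s+[v_l]\|_F\le2\delta$ and $\|F_s-[h_{s_l}]\|_F\le C\delta$. Convexity and (4) then give

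$$\|F_s\|_*/\sqrt d\le\mathcal N_\rho(h_{s_l})+C\delta\le\langle[v_l],F_s\rangle+C\delta . \tag{7}$$

Let $E_s=A^*-A(s/\sqrt d)$, which vanishes on $\Omega$. By (A1), (A2) and (4), $\|P_\Omega A^*\|_F\to0$, so $\|E_0-[k]\|_F\to0$. For every $F$ vanishing on $\Omega$, inequality (3) with $A'=A^*-F$ gives

$$\langle\dot E_s,E_s-F\rangle\le\frac{\|F\|_*-\|E_s\|_*+2\|A^*\|_*}{\sqrt d}.$$

Taking $F=0$ and using (A2) shows $\|E_s\|_F\le2$ for $s\le S$. Taking $F=F_s$,

$$\tfrac12\tfrac d{ds}\|E_s-F_s\|_F^2\le\Big(\frac{\|F_s\|_*}{\sqrt d}-\langle[v_l],F_s\rangle\Big)+\Big(\langle[v_l],E_s\rangle-\frac{\|E_s\|_*}{\sqrt d}\Big)+C\delta .$$

The first bracket is at most $C\delta$ by (7). The second is at most $2\delta$ by Lemma C.1 below. Hence $\sup_{s\le S}\|E_s-F_s\|_F\le C\sqrt\delta$.

Since $\delta$ is arbitrary, both limits follow from (4). The limit of $\sqrt d\,T_\varepsilon$ follows from the strict decrease of $\|h_s\|$. ∎

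The lemmas use one external result.

**Fact** (Brailovskaya and van Handel, with Lehner's formula). *Let $\mathbf X$ be a real symmetric $2n\times2n$ matrix with zero diagonal and independent centered entries above it. Suppose $\mathbb E\mathbf X_{uv}^2\le C/n$ and $|\mathbf X_{uv}|\le R_n$, where $R_n\log^2n\to0$. Fix $\delta>0$. For any positive numbers $Z_u$, with probability $1-o(1)$ uniformly over such matrices,*

$$\lambda_{\max}(\mathbf X)\le\max_u\Big(Z_u^{-1}+\sum_vZ_v\,\mathbb E\mathbf X_{uv}^2\Big)+\delta .$$

The first paper places the spectrum of $\mathbf X$ whp within $O(R_n^{1/3}\log^{2/3}n+n^{-1/4}\log^{3/4}n)$ of the spectrum of its free model. Lehner's formula gives the top of the latter as $\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\mathbb E\,\mathbf XZ\mathbf X)$. We take $Z$ diagonal.

For a bounded kernel $q$ and a $\rho$-sample $\mathcal S$ of degree $d$ with indicators $B_{ij}$, define

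$$\theta_{ij}=\frac{q_{ij}}{\sqrt{d\rho_{ij}}},\qquad X_{ij}=\Big(B_{ij}-\frac{d\rho_{ij}}n\Big)\theta_{ij},\qquad\mathbf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Given the features, the $X_{ij}$ are independent, centered and $O(d^{-1/2})$. Their variances are $(1-d\rho_{ij}/n)\,q_{ij}^2/n$. The Fact applies because $d\gg\log^4n$.

**Lemma C.1.** *Let $q\in K$ and $\delta>0$. Whp, every $E$ that vanishes on $\Omega$ satisfies*

$$\langle[\sqrt\rho\,q],E\rangle\le\|E\|_*/\sqrt d+\delta\|E\|_F .$$

*Proof.* By (4), the kernels $q$ that have this property for all $\delta$ form a closed convex set. If $\omega_M=\omega\mathbf 1\{|\omega|\le M\}$, then $q_{\omega_M}\to q_\omega$ in $L^2$ by dominated convergence. So we may assume $q=q_\omega$ with $\omega$ bounded.

Build $X$ from $q$ and $\mathcal S^-$. Take $Z_i=1+\pi_{x_i}$ for rows and $Z_j=1+\pi_{y_j}$ for columns. By Hoeffding's inequality, whp and uniformly over rows,

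$$Z_i^{-1}+\sum_jZ_j\,\mathbb EX_{ij}^2\le\frac{1+\frac1n\sum_j\omega_{ij}^2}{1+\pi_{x_i}}=1+o(1).$$

The same holds for columns, so the Fact gives $\|X\|_{2\to2}\le1+o(1)$.

Let $d^-$ be the degree of $\mathcal S^-$. Since $E$ vanishes on $\mathcal S^-$, we have $\langle X,E\rangle=-\sqrt{d^-}\,\langle[\sqrt\rho q],E\rangle$. Therefore

$$(1-o(1))\,\langle[\sqrt\rho q],E\rangle\le\|E\|_*/\sqrt d .$$

The claim follows because $\|[\sqrt\rho q]\|_F$ is bounded. ∎

**Lemma C.2.** *Let $h$ be a kernel and $\delta>0$. Whp there is a matrix $F$ that vanishes on $\Omega$ and satisfies $\|F-[h]\|_F\le\delta$ and $\|F\|_*\le(\mathcal N_\rho(h)+\delta)\sqrt d$.*

*Proof.* Write $\mathcal S=\mathcal S^+$. We may assume its degree is $d$, since a factor $1+o(1)$ does not affect the claim.

For a kernel $g$, let $\mathcal M(g)$ be the infimum of all $M$ with the following property: for every $\eta>0$, whp some matrix $R$ satisfies

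$$P_{\mathcal S}R=P_{\mathcal S}[g/\sqrt\rho],\qquad\|R\|_F\le\eta,\qquad\|R\|_*\le M\sqrt d .$$

Then $\mathcal M$ is a seminorm. By (4), the choice $R=P_{\mathcal S}[g/\sqrt\rho]$ has $\|R\|_F=(\|g\|+o(1))\sqrt{d/n}$. Since $\|R\|_*\le\sqrt n\|R\|_F$, this shows $\mathcal M(g)\le\|g\|$.

*Step 1: it suffices to prove $\mathcal M\le\mathcal N$.* By continuity we may assume $h$ is a step kernel, so that $\|[h]\|_*=O(1)$. Take $R$ for $g=\sqrt\rho\,h$. Then $[h]-R$ vanishes on $\mathcal S$. Let $F$ be this matrix with the rows and columns of $\Lambda$ set to zero. This does not increase the nuclear norm, and $\|F-[h]\|_F\le\|R\|_F+\|P_\Lambda[h]\|_F$.

*Step 2: duality.* Both $\mathcal M$ and $\mathcal N$ are continuous, so we may compare them at a step kernel $g$. Let $\mathcal E$ be the finite-dimensional space of step kernels on the partition of $g$. By the Hahn–Banach theorem there is $q\in\mathcal E$ with

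$$\langle q,g\rangle=\mathcal M(g),\qquad\langle q,c\rangle\le\mathcal M(c)\quad\text{for all }c\in\mathcal E .$$

Build $X$ from $q$ and $\mathcal S$. Let $\chi$, $\chi_a$ and $m_a$ be as in Lemma C.3 below.

*Step 3: $\chi$ is supported in $[-1,1]$.* Let $f(t)=\operatorname{sign}(t)(|t|-1)_+$. The upper right block $Y$ of $f(\mathbf X)$ is obtained by applying $f$ to the singular values of $X$. By Lemma C.3(a),

$$\tfrac1n\|Y\|_*\to\int|f|\,d\chi,\qquad\tfrac1n\langle X,Y\rangle\to\int|t|\,|f(t)|\,d\chi,\qquad\|Y\|_F=O(\sqrt n).$$

Fix $\gamma>0$. By Lemma C.3(b) there is $c\in\mathcal E$ such that, whp, $Y_{ij}+D_{ij}=c_{ij}/\sqrt{d\rho_{ij}}$ on $\mathcal S$ for some matrix $D$ with $\|D\|_F\le\gamma\sqrt n$.

The matrix $R=\frac{\sqrt d}n(Y+D)$ agrees with $[c/\sqrt\rho]$ on $\mathcal S$ and has $\|R\|_F=O(\sqrt{d/n})$. Since $\|D\|_*\le\gamma n$, it shows that

$$\mathcal M(c)\le\int|f|\,d\chi+\gamma .$$

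On the other hand, $\|X-P_{\mathcal S}\theta\|_F=O(\sqrt d)=o(\sqrt n)$. So (4) gives

$$\tfrac1n\langle X,Y\rangle\le\langle q,c\rangle+\gamma\|q\|+o(1).$$

Combining these with $\langle q,c\rangle\le\mathcal M(c)$ yields

$$\int(|t|-1)_+^2\,d\chi=\int(|t|-1)\,|f(t)|\,d\chi\le\gamma(1+\|q\|).$$

Letting $\gamma\to0$ proves the step.

*Step 4: conclusion.* Every $\chi_a$ is now supported in $[-1,1]$. By analytic continuation, (8) holds at each real $z>1$, and there $m_a(z)>0$. Put $\omega_{ab}=q_{ab}\sqrt{m_am_b}$. Then (8) reads

$$1+\sum_bw_b\,\omega_{ab}^2=zm_a ,$$

so $q_\omega=q/z$. Hence $\mathcal M(g)=\langle q,g\rangle\le z\,\mathcal N(g)$. Let $z\downarrow1$. ∎

In the last lemma $q$ is a step kernel. The letters $a,b$ range over its row classes and its column classes, with probabilities $w_a$. We set $q_{ab}=q_{ba}$, and $q_{ab}=0$ for two classes on the same side. Rows $i$ and columns $j$ are viewed as distinct indices of $\mathbf X$.

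**Lemma C.3.** *There are compactly supported probability measures $\chi_a$ whose transforms $m_a(z)=\int(z-t)^{-1}d\chi_a(t)$ satisfy, for $z=\mathrm i\eta$ with $\eta$ large,*

$$m_a\Big(z-\sum_bq_{ab}^2w_bm_b\Big)=1. \tag{8}$$

*With $\chi=\frac12\sum_aw_a\chi_a$, every continuous $f:\mathbb R\to\mathbb R$ has the following properties.*

*(a) $\frac1{2n}\operatorname{tr}f(\mathbf X)\to\int f\,d\chi$ in probability.*

*(b) For each $\gamma>0$ there is a step kernel $c$ on the same partition such that, whp,*

$$\sum_{(i,j)\in\mathcal S}\Big(f(\mathbf X)_{ij}-\frac{c_{ij}}{\sqrt{d\rho_{ij}}}\Big)^2\le\gamma^2n .$$

*Proof.* Condition on the features. The class frequencies converge almost surely.

Fix $z=\mathrm i\eta$ with $\eta>2\|q\|_\infty+1$. The map $\zeta_a\mapsto(\eta+\sum_bq_{ab}^2w_b\zeta_b)^{-1}$ is a contraction on vectors with entries in $[0,1/\eta]$. Its fixed point gives a solution $m_a=-\mathrm i\zeta_a$ of (8). Write $m_u$ for the value at the class of the index $u$. Let $G=(z-\mathbf X)^{-1}$, so that $\|G\|_{2\to2}\le1/\eta$.

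*Diagonal entries.* Let $G^{(u)}$ be the resolvent with index $u$ removed. The Schur complement formula gives

$$1/G_{uu}=z-\sum_{v,v'}\mathbf X_{uv}G^{(u)}_{vv'}\mathbf X_{uv'} .$$

Given $G^{(u)}$, the sum has variance $O(1/d)$ and mean $\frac1n\sum_vq_{uv}^2G^{(u)}_{vv}+O(d/n)$. After padding with zeros, $G-G^{(u)}$ has rank one and norm at most $2/\eta$. So replacing $G^{(u)}$ by $G$ in the mean costs $O(1/n)$. Comparing with (8),

$$G_{uu}-m_u=G_{uu}m_u\Big(\frac1n\sum_vq_{uv}^2(G_{vv}-m_v)+e_u\Big),\qquad\max_u\mathbb E|e_u|^2\to0 .$$

Since $\|q\|_\infty^2/\eta^2\le1/4$, it follows that $\max_u\mathbb E|G_{uu}-m_u|^2\to0$.

*Observed entries.* Fix $(i,j)$ and let $G'$ be the resolvent with $B_{ij}$ set to zero. When $B_{ij}=1$, the resolvent identity gives

$$G_{ij}=G'_{ij}+\theta_{ij}\big(G'_{ii}G_{jj}+G'_{ij}G_{ij}\big),\qquad|G_{jj}-G'_{jj}|=O(d^{-1/2}).$$

Hence $|G_{ij}-\theta_{ij}m_im_j|^2\le C\,\Psi_{ij}(G')$, where

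$$\Psi_{ij}(G)=|G_{ij}|^2+\tfrac1d\big(|G_{ii}-m_i|^2+|G_{jj}-m_j|^2+\tfrac1d\big).$$

The matrix $G'$ is independent of $B_{ij}$, and it equals $G$ when $B_{ij}=0$. With $p_{ij}=d\rho_{ij}/n$, this gives

$$\mathbb E[B_{ij}\Psi_{ij}(G')]=\frac{p_{ij}}{1-p_{ij}}\,\mathbb E[(1-B_{ij})\Psi_{ij}(G)]\le\frac{Cd}n\,\mathbb E\Psi_{ij}(G).$$

Summing over $(i,j)$ and using $\|G\|_F^2\le2n$,

$$\mathbb E\sum_{(i,j)\in\mathcal S}|G_{ij}-\theta_{ij}m_im_j|^2\le Cd+o(n)=o(n). \tag{9}$$

*General functions.* By the Fact with $Z_u=1$, the spectrum of $\mathbf X$ lies whp in a fixed compact interval $I$. The functions $t\mapsto(\mathrm i\eta-t)^{-1}$, for $\eta$ as above, span a dense subspace of $C(I;\mathbb C)$. Indeed, a measure that annihilates them has zero Cauchy transform, and hence zero moments.

Consider the average of $f(\mathbf X)_{uu}$ over a class $a$. For $f$ in this span it converges in probability to a constant, by the estimate on diagonal entries. By density the same holds for every continuous $f$. The limit is a positive linear functional of mass one. It defines $\chi_a$, whose transform is $m_a$, and (a) follows.

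For (b), approximate $f$ on $I$ within $\gamma/3$ by a finite sum $\sum_l\kappa_l(z_l-t)^{-1}$. This changes $f(\mathbf X)$ by at most $\gamma\sqrt{2n}/3$ in Frobenius norm. Now apply (9), with $c_{ab}=q_{ab}\operatorname{Re}\sum_l\kappa_l\,m_a(z_l)\,m_b(z_l)$. ∎

### C.3. Proof of Corollary 2.3

Multiplication by a kernel with values $\pm1$ is an isometry that preserves $\mathcal N_\rho$. It therefore commutes with the flow, which proves the first claim. Now let $\rho=1$.

1. By (5) and (6), $\|\dot h_s\|\le\frac12$. If $k$ is balanced, then $q_k=k/2$ and $\langle q_k,k\rangle=\frac12=\mathcal N(k)$. So $k/2\in\partial\mathcal N(ck)$ for every $c\ge0$, and $(1-s/2)_+k$ solves the flow.

2. Each $q_\omega$ has $\mathbb E_y\,q_\omega^2\le\pi_x/(1+\pi_x)\le1$. The bound $\mathbb E_y\,q^2\le1$ passes to all $q\in K$, and $(k-h_s)/s\in K$. Apply the triangle inequality for each $x$.

3. Here $k=x^\top y/\sqrt r$. The kernel $k'=\sqrt r\,x^\top y/(\|x\|\|y\|)$ is balanced. The Gaussian Poincaré inequality gives $\langle k,k'\rangle=(\mathbb E\|x\|)^2/r\ge1-1/r$. So $\|k-k'\|\le\sqrt{2/r}$, and the flow is nonexpansive. ∎

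### C.4. Proof of Theorem 3.1

Sort the rows and columns by decreasing leverage. Almost surely there are no ties. If the entry in position $(i,j)$ is selected, then so are all $ij$ entries $(i',j')$ with $i'\le i$ and $j'\le j$. Thus all selected entries lie in the union $\Lambda$ of the first $\sqrt N=o(n)$ rows and columns.

**Case $\tau<1$.** Let $M=\lfloor\tau N\rfloor$. Give all positions independent uniform labels in $[0,1]$, and complete $\Omega$ with the $N-M$ unselected positions of smallest label. Let $\mathcal S^\pm$ consist of all positions with label at most

$$\Big(1\pm\frac1{\log n}\Big)\frac{N-M}{n^2-M}.$$

By Chebyshev's inequality, whp $\mathcal S^-\subset\Omega\subset\mathcal S^+\cup\Lambda$. So (A1) holds with $\rho=1$ and $d=(1-\tau)N/n$, and Theorem 2.2 applies. For $\tau=0$ this verification of (A1) does not use the target.

**Case $\tau=1$.** The matrix $A'=P_\Lambda A^*$ is an interpolant of rank at most $2r$. By (A2) and (4), $\eta:=\|A'\|_*\to0$ in probability. Let $D(t)=\|A(t)-A'\|_F$. Then $D(0)\le\eta$ and $\|A(t)\|_*\ge D(t)-\eta$. By (3), $\frac12\frac d{dt}D^2\le2\eta-D$. Hence $D\le2\eta$ and $\|A(t)\|_F\le3\eta$ for all $t$. ∎

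### C.5. Proof of Theorem 3.2

Let $W=B/d$, and let $A(t)$ denote the stated path. We check that it solves (1).

By polynomial interpolation, $A(t)$ is a linear combination of the matrices $(BB^\top)^mB$, so it is constant on $\Omega$. The equation for $b$ says $\langle W,A(t)\rangle=1$. The entries of $W$ sum to $n$, so this constant is $1/n$. Thus $A(t)$ is an interpolant. Moreover $A(0)$ is a multiple of $B$, so it equals $\hat A$.

Call $l$ *active* if $b\lambda_l>t$. The identity $\sum_l\lambda_l(\lambda_lb/t-1)_+=1/t$ shows that $b/t$ decreases, so the active set changes finitely many times. Between changes,

$$\dot b=\frac{\sum_{\text{active}}\lambda_l}{\sum_{\text{active}}\lambda_l^2}\le\frac1{\min_{\text{active}}\lambda_l}.$$

Hence $0\le\dot b\lambda_l\le1$ for every inactive $l$, and

$$\xi=\sum_{\text{active}}u_lv_l^\top+\sum_{\text{inactive}}\dot b\lambda_l\,u_lv_l^\top\in\partial\|A(t)\|_* .$$

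We have $\dot A=\dot bW-\xi$. Since $\dot A$ vanishes on $\Omega$ and $W$ vanishes off it, $\dot A=-P_{\Omega^c}\xi$. This is (1).

As $u_1v_1^\top=A^*$, the path equals $A^*$ exactly when $b=1+t$ and $b\lambda_2\le t$. This gives $T_0$. An error of at most $\varepsilon$ forces $b-t\ge1-\varepsilon$ and $b\lambda_2-t\le\varepsilon$. Together these give $t(1-\lambda_2)\ge\lambda_2-2\varepsilon$. ∎

### C.6. Proof of Theorem 3.3

We use the identity $\|A\|_*=\min\{\frac12(\|L\|_F^2+\|R\|_F^2):A=LR^\top\}$.

**Part 1.** Let $Q=P_{\Omega^c}A^*$. Then $\|Q\|_F^2=1-N/n^2$ and

$$\|Q\|_*\le1+\sqrt n\,\|\hat A\|_F=1+\sqrt{N/n}.$$

Subgradients of the nuclear norm have operator norm at most one, so $\langle A(t),Q\rangle\le t\|Q\|_*$. An error of at most $\varepsilon$ forces $\langle A(t),Q\rangle\ge1-N/n^2-\varepsilon$. This proves the bound.

A projective plane of order $p$ has $n=p^2+p+1$, degree $d=p+1$, and $BB^\top=pI+\mathbf 1\mathbf 1^\top$. So $(BB^\top)^mB$ is a combination of $B$ and $\mathbf 1\mathbf 1^\top$, and Theorem 3.2 applies with $\lambda_2=\dots=\lambda_n=\sqrt p/(p+1)$. All indices stay active until $T_0$, so the path runs from $\hat A$ to $A^*$ at constant velocity. Hence $T_\varepsilon=(1-\varepsilon+o(1))/\sqrt d$.

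**Part 2.** Let $e(t)=\|A(t)-A^*\|_F$, which is at most one by (3). Lemma C.4 below and (3) give $\frac12\frac d{dt}e^2\le-e^2/(64n^4)$. So $e(t)\le\exp(-t/(64n^4))$.

**Part 3.** The *comb* $\Omega_0$ consists of the diagonal and the positions $(i,i\pm1)$ with $i$ odd. It has $2n-1$ entries, is connected, and contains a perfect matching. Let $m$ be the least even integer with $m\ge n/2$. Choose any set $\Omega$ of $N$ entries with

$$\Omega_0\subset\Omega\subset\Omega_0\cup\{1,\dots,m\}^2 .$$

It is recovering by Lemma C.4.

We construct an interpolant that is far from $A^*$ and has nearly minimal nuclear norm. Put $\phi=2\pi/(n-m)$ and $\psi_i=(i-m)_+\phi$. Let $a_i=1/\cos\phi$ for odd $i>m$, and $a_i=1$ otherwise. Define

$$A'_{ij}=\frac{a_i}{n\,a_j}\cos(\psi_i-\psi_j).$$

This equals $1/n$ on $\Omega$. Factor $nA'$ through the vectors $a_i(\cos\psi_i,\sin\psi_i)$ and $a_j^{-1}(\cos\psi_j,\sin\psi_j)$. This gives

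$$\|A'\|_*\le\frac1{2n}\sum_i(a_i^2+a_i^{-2})\le1+\frac{\sin^4\phi}{2\cos^2\phi}\le1+\frac C{n^4}.$$

In particular $\zeta:=\|A'\|_F\le1+o(1)$. Also

$$\langle A',A^*\rangle=\Big|\frac1n\sum_je^{\mathrm i\psi_j}\Big|^2+o(1)=\frac14+o(1),$$

so $\|A^*-A'\|_F^2=\zeta^2+\frac12+o(1)$.

Since $A(0)=P_\Omega A'$ and $\|A(t)\|_*\ge1$, inequality (3) gives $\|A(t)-A'\|_F\le\zeta+\sqrt{2Ct}/n^2$. The function $\sqrt{\zeta^2+1/2}-\zeta$ is decreasing, so

$$\|A(t)-A^*\|_F\ge\sqrt{3/2}-1-o(1)-\sqrt{2Ct}/n^2 .$$

As $\sqrt{3/2}-1>0.22$, we conclude that $T_{1/5}\ge cn^4$. ∎

The first statement of the next lemma is an elementary application of Hall's theorem, included for completeness. The second is what controls the delay.

**Lemma C.4.** *For $A^*=\mathbf 1\mathbf 1^\top/n$, the set $\Omega$ is recovering if and only if it is connected and contains a perfect matching. In that case every interpolant $A$ satisfies*

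$$\|A\|_*-1\ge\min\Big\{1,\ \frac{\|A-A^*\|_F^2}{64n^4}\Big\}.$$

*Proof.* If $\Omega$ is disconnected, flip the signs of the rows and columns of one component. This gives another interpolant of nuclear norm one.

If there is no perfect matching, Hall's theorem gives a set $I$ of rows whose neighborhood $J$ has $|J|<|I|$. For $\kappa>1$, take unit vectors $u,w$ with $u^\top w=1/\kappa$. Assign $u/\kappa$ to the rows in $I$, $\kappa u$ to the columns in $J$, and $w$ to all other rows and columns. The inner products, divided by $n$, form an interpolant of nuclear norm at most

$$1+\frac{|I|(\kappa^{-2}-1)+|J|(\kappa^2-1)}{2n}.$$

This is less than one for $\kappa$ close to one.

Now let $\Omega$ be connected, with a perfect matching $v\mapsto v'$ on its $2n$ vertices. Let $A$ be an interpolant and put $\Phi=\|A\|_*-1$. An optimal factorization gives vectors $z_v$ with $nA_{ij}=z_i^\top z_j$ and $\sum_v\|z_v\|^2=2n(1+\Phi)$. On every edge $z_u^\top z_v=1$. Summing over the matching gives

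$$\sum_v\|z_v-z_{v'}\|^2=4n\Phi ,$$

so $\Phi\ge0$. We may assume $\Phi\le1$.

Put $\gamma_v=\|z_v\|^2-1=z_v^\top(z_v-z_{v'})$. By Cauchy–Schwarz,

$$\Gamma:=\sum_v|\gamma_v|\le\sqrt{2n(1+\Phi)}\,\sqrt{4n\Phi}\le4n\sqrt\Phi .$$

On every edge, $\|z_u-z_v\|^2=\gamma_u+\gamma_v$. Any row $i$ and column $j$ are joined by a simple path with at most $2n-1$ edges, and their squared lengths sum to at most $2\Gamma$. Hence $\|z_i-z_j\|^2\le(4n-2)\Gamma$, and

$$|1-nA_{ij}|=\tfrac12\big|\,\|z_i-z_j\|^2-\gamma_i-\gamma_j\big|\le2n\Gamma\le8n^2\sqrt\Phi .$$

Therefore $\|A-A^*\|_F\le8n^2\sqrt\Phi$. This proves the inequality, and with it that $\Omega$ is recovering. ∎
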